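# Sparse Mechanism Shifts Identify Causal Graphs and Causal Effects Under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse mechanism shift hypothesis says that environments differ in only a few causal mechanisms. Without hidden confounders, such shifts identify the causal graph. With hidden confounders, the existing theory of soft shifts stops at ancestral graphs, and causal effects are in general only bounded. We show that both limits disappear when shifts *recur*. Consider an acyclic model with $d$ discrete or continuous observed variables, nonparametric mechanisms, and any number of finite-state hidden confounders, at most $h$ per variable. Each observed mechanism switches among sufficiently many generic versions. These may be arbitrarily close to one another, and it is not known which are active in which environment. We prove that the environments with at most $\max\{h+1,3\}$ shifts determine the entire graph, including the hidden variables and their numbers of states. They also determine the distribution under every unseen combination of shifts, and the effect of every do-intervention on discrete variables. The threshold is optimal for every $h\ge1$. For $h\geq2$ and random sparse shifts, the number of environments required in the worst case is $d^{h+1}$ up to a logarithmic factor.

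## 1 Introduction

A long-standing hope in causal inference is that natural changes between environments can replace experiments. The *sparse mechanism shift hypothesis* [1] gives these changes a structure: each one alters a few causal mechanisms and leaves the others alone. Perry, von Kügelgen and Schölkopf [2] showed that, with enough such environments, the true directed acyclic graph (DAG) is the only member of its Markov equivalence class with the fewest changing conditionals.

Their result needs each environment to be free of hidden confounding, which they name as a limitation. Confounding, however, is the main reason for running experiments, and it creates two obstacles. First, different graphs can imply the same independences and invariances, however many soft shifts are observed [3, 4]. Second, a known graph need not determine causal effects [5], and a soft shift of the treatment generally only bounds them [6].

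Invariance is not the only trace that modular mechanisms leave. If the same version of a mechanism appears alongside different versions of the others, the observed distributions are multilinear in those versions. We show that this structure overcomes both obstacles.

**Overview and contributions.** We state the setting in §2 and discuss earlier work in §3. In §4 we extract shift targets, edges and interventions from ranks and subspaces, and in §5 we prove the main theorem and its optimality.

- We prove that sparse, recurring, unlabeled soft shifts identify the whole DAG with its hidden variables, all unseen environments, and all effects of discrete treatments (Thm. 5.2). Apart from the bound $h$, the graph is unrestricted. The baseline distribution need not be faithful, and no proxy of a confounder is needed.
- We show that $\max\{h+1,3\}$ simultaneous shifts cannot be reduced, and that neither recurrence nor a sufficient number of versions can be dropped (Thm. 5.3).
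- We give upper and lower bounds on the number of random environments, which match up to a factor $\log d$ for $h\ge2$ (Cor. 5.4).

## 2 Problem setting and notation

**Causal terminology.** Each observed variable $X_j$, $j\in[d]$, is either *discrete*, with a finite alphabet of $q_j\ge2$ letters, or real-valued, in which case we put $q_j=2$. Hidden confounders are independent root variables. We merge those with the same children and absorb those with a single child, so that each is named by its set of children.

**Definition 2.1 (Confounded causal model).** A model $\mathcal M$ consists of:

1. a DAG on the observed variables, with parent sets $\mathrm{PA}_j$;
2. a family $\mathcal H$ of subsets of $[d]$ of size at least two and, for each $S\in\mathcal H$, a hidden variable $U_S$ with children $S$, with $2\le k_S<\infty$ states, and with a positive distribution $\pi_S$;
3. for each $j$, finitely many *versions* $\theta_j^0,\theta_j^1,\dots$ of its mechanism. Each is a positive continuous conditional density $\theta_j^a(x_j\mid x_{\mathrm{PA}_j},u_j)$, where $u_j=(u_S)_{S\ni j}$.

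The graph $G$ includes the hidden vertices. We write $\pi=\prod_S\pi_S$, and $K_j=\prod_{S\ni j}k_S$ for the number of values of $u_j$. Version $0$ is the *baseline* and the other versions are *shifted*. Throughout, $h\ge1$ bounds the number of hidden parents of an observed variable, and
$$s:=\max\{h+1,3\}.$$

**Multi-environment data.** Each environment has a *pattern* $e=(e_1,\dots,e_d)$ that selects one version per mechanism. Its density is
$$p^e(x)=\sum_u\pi(u)\prod_{j=1}^d\theta_j^{e_j}(x_j\mid x_{\mathrm{PA}_j},u_j).\tag{2.1}$$
The interventional density $p^e(x_{[d]\setminus T}\mid\mathrm{do}(x_T))$ is obtained by deleting the factors with $j\in T$. We write $e[j\to a]$ for $e$ with its $j$th entry replaced by $a$, and use the same notation for sets of entries and for $x$.

We are given the distribution of each environment and nothing else. The graph, the numbers of states, the versions and the patterns are all unknown.

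The independence of mechanisms takes the following form. Let $D$ be the countable dense set of points $x$ whose real coordinates are rational. Let $F$ be the countable field generated by the hidden probabilities and by the values of the baselines on $D$.

**Assumption 2.2 (Generic shifts).** The values $\theta_j^a(x_j\mid x_{\mathrm{PA}_j},u_j)$ with $a\ge1$ and arguments from $D$, omitting one letter $x_j$ for each discrete variable, are algebraically independent over $F$.

We call such a model *generic*. For *every* baseline, the assumption holds almost surely if the shifted versions are drawn so that any finitely many of these values have a joint density. Indeed, there are countably many nonzero polynomials over $F$, and each has a null zero set.

The shifts may be arbitrarily weak. For a real variable one can take $\theta_j^0(1+\varepsilon\sum_n2^{-n}\xi_ng_n)$. Here the $\xi_n$ are independent and uniform on $[-1,1]$, and $g_n$ runs through the tent functions of the mechanism's arguments with rational center and width, each minus its conditional mean under $\theta_j^0$.

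Since probabilities sum to one, the choice of omitted letter is immaterial. We mostly use the following consequence, for a fixed $x\in D$.

> **(G)** If a rational-coefficient polynomial in the numbers $p^e(x)$ vanishes, then it still vanishes when the values of the shifted versions in (2.1) are replaced by arbitrary reals.

For example, distinct patterns have distinct densities, because doubling a shifted version used by only one of them doubles only that density.

**Sparse mechanism shifts.** The true model satisfies two more assumptions.

**Assumption 2.3 (Enough versions).** Each mechanism has $m$ shifted versions, where $m>(q_j-1)K_j$ for all $j$.

**Assumption 2.4 (Sparse patterns occur).** Every pattern in $\mathbb B=\{e: e_j\neq0\text{ for at most }s\text{ indices }j\}$ occurs in some environment.

Denser patterns may also occur, and we are not told which environments these are. The bound on $m$ does not involve $d$ or the number of observed parents.

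A *competitor* is any generic model $\mathcal M'$, with at most $h$ hidden parents per variable, that reproduces the distribution of every environment under some assignment of patterns. It may have any graph, any numbers of states and versions, and arbitrarily dense patterns. As with faithfulness, genericity is asked of every candidate model.

## 3 Related work on confounding and multiple environments

Methods that pool environments [7, 8] or compare them in pairs [2] rest on independences and invariances. With hidden variables, Kocaoglu et al. [3] and Jaber et al. [4] characterize what these constraints reveal, for known and unknown targets respectively. The answer is an equivalence class of augmented maximal ancestral graphs (MAGs), called the $\Psi$-Markov equivalence class in [4]. Hou et al. [9] recently showed that a soft intervention on each variable determines the MAG uniquely.

The MAG does not determine the DAG. Take $X_1\to X_2\to X_3$ with $X_2\leftarrow U\to X_3$, and add the edge $X_1\to X_3$. No ancestor relation changes. The only new inducing path is the edge itself, whose endpoints were already joined by one. The two graphs are therefore $\Psi$-Markov equivalent for every family of targets, although $X_1$ is a valid instrument in only one of them. Thm. 5.2 separates them.

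Designed hard interventions can recover direct edges and pairwise confounders [10]. Other work detects confounding through dependent changes of observed conditionals [11, 12, 13]. Like us, [12, 13] let a version of a mechanism be shared by several environments. Unlike us, they exploit shifts of the confounder itself, and their aim is to find the affected variables. Effects can also be identified from suitable proxies [14, 15] or from identifiable mixtures [16, 17]. These approaches do not cover a confounded pair of binary variables with nothing else observed. Extrapolation to unseen combinations of interventions is studied in [18] for a known factorization of the observed density. To our knowledge, no earlier result identifies general confounded DAGs and their causal effects from unknown soft shifts.

Several ideas in our proofs have precedents. Solving linear equations to remove a confounder is the principle of proximal inference [15]; here, versions of mechanisms take the place of proxies. Signed combinations that simulate an unavailable operation appear in synthetic interventions [19] and quantum error mitigation [20]. Unlabeled PCA [21] recovers a hidden labeling from low rank, and Kivva et al. [22] recover the children of hidden variables by counting states. Prop. 5.1 is inspired by the uniqueness theory of injective tensor networks [23], from which we take the device of moving operators between sites. That theory starts from equality of two whole tensors. We start from equality on sparse patterns and must deduce the rest.

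## 4 Leveraging recurring mechanism changes under confounding

For $x\in D$, let $A_j(x)$ be the $(m+1)\times K_j$ matrix with entries $\theta_j^a(x_j\mid x_{\mathrm{PA}_j},u_j)$, with rows indexed by $a$ and columns by $u_j$.

**Bivariate case.** Let $X_1\to X_2$, with $X_1$ binary and a hidden common cause with $K<m$ states. Suppose for now that the patterns are known.

**Proposition 4.1 (Bivariate identifiability).** For each $x_2$ occurring in $D$, there are weights with $\sum_ac_a=1$ and $\sum_ac_a\,p^{(a,b)}(0,x_2)=0$ for all $b$. Any such weights satisfy
$$p^{(0,b)}(x_2\mid\mathrm{do}(X_1=1))=\sum_ac_a\,p^{(a,b)}(1,x_2).$$

*Proof.* At $x=(0,x_2)$, the matrix $(p^{(a,b)}(x))_{a,b}$ equals $A_1(x)\operatorname{diag}(\pi)A_2(x)^\top$. By genericity, $A_2(x)$ has full column rank, so the second condition says $c^\top A_1(x)=0$. Also by genericity, the all-ones vector is not in the column space of $A_1(x)$, so $c$ exists. Normalization gives $\sum_ac_a\theta_1^a(1\mid u)=1$ for every $u$. Substituting into (2.1) proves the formula. ∎

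Thus a signed mixture of weak shifts is a hard intervention. For instance, treatment probabilities $(.5,.5)$, $(.6,.5)$ and $(.5,.6)$ in two hidden states combine to $(1,1)$ with weights $(-9,5,5)$. The shifts of the *outcome* mechanism let us find these weights without seeing the confounder.

**Multivariate case.** The first task is to recover the patterns.

**Lemma 4.2 (Patterns).** Under Asms. 2.2–2.4, let $\varphi(e)$ be the pattern that a competitor assigns to the distribution $p^e$. There are a permutation $\sigma$ of $[d]$ and injective maps $\tau_l$ such that $\varphi_l(e)=\tau_l(e_{\sigma(l)})$ for all $e\in\mathbb B$ and all $l$.

*Proof sketch.* Varying two mechanisms gives a matrix of low rank. Doubling one of the competitor's versions must preserve that rank. This is possible only if the doubled entries form whole rows or whole columns. All full proofs are in Appx. A. ∎

Next, define the *shift subspace*
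$$C_j(x)=\operatorname{span}\Big\{\big(p^{e[j\to a]}(x)\big)_{a=0}^m:\ e_l\ne0\text{ for at most }h\text{ indices }l\ne j\Big\}\subseteq\mathbb R^{m+1}.$$

**Lemma 4.3 (Shift subspaces).** In a generic model with at most $h$ hidden parents per variable, label any $m+1$ distinct versions of each mechanism as $0,\dots,m$. The baseline need not come first or be among them. Then, for all $x\in D$,
$$C_j(x)\subseteq\operatorname{col}A_j(x),\qquad\dim C_j(x)\ge\min\{m,K_j\}.$$
If $K_j<m$, then $C_j(x)=\operatorname{col}A_j(x)$ has dimension $K_j$. In that case, if $x,\tilde x\in D$ differ exactly in coordinate $i$,
$$C_j(x)\ne C_j(\tilde x)\iff i\in\mathrm{PA}_j\cup\{j\}.$$

*Proof sketch.* Each hidden parent of $X_j$ has another child. Shifting these at most $h$ children separates all values of $u_j$. ∎

Under confounding, invariance of this subspace plays the role that invariance of a conditional plays in [2].

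**Corollary 4.4 (Identifiability of observed parents).** In Lemma 4.2, $\sigma$ is the identity and $\mathrm{PA}'_j=\mathrm{PA}_j$. After the competitor's version $\tau_j(a)$ is relabeled $a$, the matrices $A_j(x)$ and $A'_j(x)$ have full column rank and the same column space.

*Proof.* By Lemma 4.2 and $s\ge h+1$, we have $C'_l(x)=C_{\sigma(l)}(x)$. Lemma 4.3 gives $\min\{m,K'_l\}\le K_{\sigma(l)}<m$, so its second part applies to both models. Hence $\mathrm{PA}'_l\cup\{l\}=\mathrm{PA}_{\sigma(l)}\cup\{\sigma(l)\}$. So either $\sigma(l)=l$ or $l\to\sigma(l)$ is an edge of $G$. A nontrivial cycle of $\sigma$ would then be a directed cycle in $G$. Thus $\sigma$ is the identity, and the other claims follow. ∎

**Lemma 4.5 (Interventions).** Under Asms. 2.2 and 2.3, let $x\in D$ and let $T$ be a set of discrete variables. For each $j\in T$ there is $c_j\in\mathbb R^{m+1}$ with entries summing to one and $c_j\perp C_j(x[j\to y])$ for all letters $y\ne x_j$. For any such vectors and any pattern $e$,
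$$p^e(x_{[d]\setminus T}\mid\mathrm{do}(x_T))=\sum_{a\in\{0,\dots,m\}^T}\Big(\prod_{j\in T}c_{j,a_j}\Big)\,p^{e[T\to a]}(x).\tag{4.1}$$

*Proof.* The matrices $A_j(x[j\to y])$, $y\neq x_j$, have $(q_j-1)K_j<m$ columns in total. Their entries in the $m$ shifted rows are algebraically independent. So the all-ones vector lies outside their span, and $c_j$ exists. By Lemma 4.3 and normalization, $\sum_ac_{j,a}\theta_j^a(x_j\mid x_{\mathrm{PA}_j},u_j)=1$ for all $u_j$. The sum in (4.1) therefore deletes the factors $j\in T$ from (2.1). ∎

## 5 Causal discovery and inference from sparse shifts

Two problems remain. We have not located the hidden variables, and (4.1) may call for dense patterns that were never observed. One algebraic statement solves both.

**From sparse to dense patterns.** Let $V_j$ be the space of real functions of $u_j$, and define
$$\Omega(f_1,\dots,f_d)=\sum_u\pi(u)\prod_jf_j(u_j),\qquad f_j\in V_j.$$

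**Proposition 5.1 (Rigidity).** Let $\Omega$ and $\Omega'$ arise from two hidden structures, each with at most $h$ hidden parents per variable. Let $\theta_j\in V_j$ and $\theta'_j\in V'_j$ be positive, and let $\Gamma_j:V_j\to V'_j$ be linear isomorphisms with $\Gamma_j\theta_j=\theta'_j$. Suppose that
$$\Omega(f_1,\dots,f_d)=\Omega'(\Gamma_1f_1,\dots,\Gamma_df_d)\tag{5.1}$$
whenever $f_j\ne\theta_j$ for at most $s$ indices. Then $\mathcal H=\mathcal H'$, $k_S=k'_S$ for all $S$, and (5.1) holds for all $f_1,\dots,f_d$.

*Proof sketch.* For each pair $i,j$, consider the operators that can be moved from the $i$th argument of $\Omega$ to the $j$th. They form an algebra that can be recognized using at most $s$ changed arguments. Intersections of these algebras reveal the hidden variables. Moving operators also shows that the two sides of (5.1) differ only by a reweighting $\lambda$ of the hidden states, and that $\log\lambda$ is a sum of terms each local to one observed variable. Agreement on single shifts then forces $\lambda=1$. ∎

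**Theorem 5.2 (Identifiability of the graph and of causal effects).** Let $\mathcal M$ satisfy Asms. 2.2–2.4, and let $\mathcal M'$ be any competitor. Then there are injective relabelings $\tau=(\tau_1,\dots,\tau_d)$ of the versions such that the following hold.

1. **Graph.** $G'=G$, hidden vertices included, and $k'_S=k_S$ for every hidden variable.
2. **Unseen environments.** $p'^{\tau(e)}=p^e$ for all $(m+1)^d$ patterns $e$.
3. **Shifts.** Every environment with pattern $e$ in $\mathcal M$ has pattern $\tau(e)$ in $\mathcal M'$.
4. **Effects.** $p'^{\tau(e)}(\,\cdot\mid\mathrm{do}(x_T))=p^e(\,\cdot\mid\mathrm{do}(x_T))$ for every pattern $e$, every set $T$ of discrete variables and every $x_T$.

*Proof.* Take $\tau$ from Lemma 4.2, relabel the competitor's versions by it, and fix $x\in D$. By Cor. 4.4, the observed edges agree and $A'_j(x)=A_j(x)\Gamma_j^\top$ for an invertible $\Gamma_j$. Thus $\Gamma_j$ maps each row of $A_j(x)$ to the corresponding row of $A'_j(x)$. Let $\theta_j,\theta'_j$ be the rows labeled $0$, which are positive.

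The two models agree on $\mathbb B$, and the rows of $A_j(x)$ span $V_j$. By multilinearity, the hypothesis of Prop. 5.1 holds. The proposition gives claim 1, and claim 2 at $x$. Continuity extends claim 2 from $D$ to all points.

Claim 3 follows from claim 2, since distinct patterns of $\mathcal M'$ have distinct densities. Finally, the relabeled competitor has the same $K_j$ and the same shift subspaces as $\mathcal M$. So (4.1) holds in both models with the same weights. Claim 2 and continuity now give claim 4. ∎

The bound $h$ need not be known. If two models satisfy Asms. 2.2–2.4 for the same data, each with its own $h$, we apply the theorem with the larger one.

**Optimality of the assumptions.**

**Theorem 5.3 (Necessity).** In each case below, there are two generic models that agree in every observed environment but disagree on the stated quantity.

- (a) For any $h,m\ge1$, with exactly the patterns of at most $h$ shifts observed: a causal effect in an observed environment.
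- (b) For $h=1$ and any $m\ge1$, with exactly the patterns of at most two shifts observed: a distribution under three shifts.
- (c) For the bivariate graph of §4 with $1\le m\le K-2$ and all patterns observed: a causal effect in an observed environment.
- (d) For the same graph and any observed patterns in which some shifted version of $X_2$ occurs only once: the causal effect in that environment.

*Proof sketch.* For (a), (c) and (d), we perturb an outcome mechanism in a direction that no accompanying treatment mechanism detects. For (b), we reflect functions of a skewed confounder about their means. ∎

By (a) and (b), Thm. 5.2 fails for every $h$ if $s$ is lowered by one. By (c), the requirement $m\geq K+1$ for the binary bivariate graph is within two of optimal.

**Random environments.** As in [2], let the mechanisms shift independently. In each of $n_{\mathcal E}$ independent environments, each mechanism takes a uniformly chosen shifted version with probability $\rho\in(0,1)$ and otherwise keeps its baseline.

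**Corollary 5.4 (Number of environments).** Under Asms. 2.2 and 2.3, the conclusions of Thm. 5.2 hold with probability at least
$$1-(dm+1)^s\exp\!\big(-n_{\mathcal E}(\rho/m)^s(1-\rho)^d\big).$$
In the sparse regime $\rho=\eta/d\le1/2$, this is at least $1-\delta$ once
$$n_{\mathcal E}\ge4^\eta(dm/\eta)^s\big(s\log(dm+1)+\log(1/\delta)\big).$$
Conversely, for $d>h$ and $m>2^h$, there is a model satisfying Asms. 2.2 and 2.3 in which some causal effect is unidentified with probability at least $1/2$ whenever $n_{\mathcal E}\le\frac m2(d/\eta)^{h+1}$.

*Proof.* The set $\mathbb B$ has at most $(dm+1)^s$ patterns, each of probability at least $(\rho/m)^s(1-\rho)^d$. The first claim follows by a union bound, and the second from $(1-\rho)^d\ge4^{-\eta}$.

For the converse, use Lemma A.2 with $k=2$ and $B_i=\{0\}$. Its hypothesis fails only if some environment has $e_{h+1}=1$ and $e_1,\dots,e_h\ne0$. This has probability at most $n_{\mathcal E}\rho^{h+1}/m\le1/2$. ∎

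For fixed $h\ge2$, $m$, $\eta$ and $\delta$, the bounds are $O(d^{h+1}\log d)$ and $\Omega(d^{h+1})$.

**Computational complexity.** When the patterns are known, $C_j(x)$ is the column space of a matrix with at most $(dm+1)^h$ columns. Its values at $d+1$ points give all observed edges. The algebras that locate the hidden variables are solution spaces of linear systems (Lemma A.1). Formula (4.1) can be evaluated directly whenever its patterns lie in $\mathbb B$. For recovering unknown patterns and for extrapolating to dense ones, we prove uniqueness but give no efficient algorithm.

## 6 Discussion

**Sparse shifts as a substitute for experiments.** Under our assumptions, arbitrarily weak shifts with unknown targets determine the outcome of every randomized experiment on the discrete variables. The order of interaction needed depends only on the number of hidden parents per variable. Triples of shifts suffice for a single confounder of all $d$ variables, whatever its number of states and however dense the observed graph.

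**Relation to prior guarantees.** There is no conflict with the completeness results of [3, 4, 5], which do not use rank constraints across environments. Nor does our theorem subsume that of [2], which needs no recurrence and fewer environments when confounding is absent.

**Limitations.** The confounders have finitely many states, and their distributions do not shift. Generic shifts depend on all parents of a variable, including the hidden ones. Outcomes may be continuous, but we make no claim about interventions on continuous variables. All results concern population distributions. Weak shifts lead to large weights in (4.1), so estimation may require large samples.

**Outlook and conclusion.** Recurring sparse shifts make confounded causal models identifiable. Finite-sample rates, efficient recovery of the patterns, and shifts of the confounders themselves remain open.

## Appendix A: Full proofs

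### A.1 Proof of Lemma 4.2

Distinct patterns have distinct densities in both models, so $\varphi$ is well defined and injective on $\mathbb B$. Fix $x\in D$, a variable $l$, and a shifted version $t\ge1$ of $X_l$ in $\mathcal M'$. Put $\chi(e)=\mathbf 1[\varphi_l(e)=t]$.

**Two mechanisms at a time.** Take $i\ne j$ and fix the other entries of $e$, with at most $s-2$ of them nonzero. Write $P_{ab}$ and $\chi_{ab}$ for the values of $p^e(x)$ and $\chi(e)$ when $(e_i,e_j)=(a,b)$. By (2.1),
$$P=A_i(x)\,W\,A_j(x)^\top,$$
where $W$ involves no version of $X_i$ or $X_j$. Let $r=\operatorname{rank}W$, so that $1\le r\le K_i<m$.

All $(r+1)$-minors of $P$ vanish. Apply (G) in $\mathcal M'$, doubling version $t$ of $X_l$. It shows that all $(r+1)$-minors of $\tilde P=(2^{\chi_{ab}}P_{ab})$ vanish. Now apply (G) in $\mathcal M$. It shows that these minors still vanish when the shifted rows of $A_i(x)$ and $A_j(x)$ are chosen arbitrarily.

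Let $\alpha_0,\beta_0$ be the baseline rows of $A_i(x)$ and $A_j(x)$. Since $\alpha_0^\top W\beta_0=P_{00}>0$, Gaussian elimination gives vectors $\alpha_1,\dots,\alpha_{r-1}$ and $\beta_1,\dots,\beta_{r-1}$ for which $(\alpha_p^\top W\beta_q)_{0\le p,q<r}$ is diagonal and nonsingular.

Fix $a,b\ge1$. Set row $a$ of $A_i(x)$ to $\alpha_0$, and $r-1$ other shifted rows to $\alpha_1,\dots,\alpha_{r-1}$. Do the same in $A_j(x)$ with $b$ and the vectors $\beta_q$. These rows and the baselines select an $(r+1)\times(r+1)$ submatrix of $\tilde P$. It is block diagonal, with a nonsingular block of size $r-1$ and the block
$$P_{00}\begin{pmatrix}2^{\chi_{00}}&2^{\chi_{0b}}\\2^{\chi_{a0}}&2^{\chi_{ab}}\end{pmatrix}.$$
Its determinant vanishes, so $\chi_{ab}+\chi_{00}=\chi_{a0}+\chi_{0b}$.

**All sparse patterns.** Induction on the number of shifts now gives
$$\chi(e)-\chi(0)=\sum_j\big(\chi(0[j\to e_j])-\chi(0)\big),\qquad e\in\mathbb B.\tag{A.1}$$
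This also holds for $t=0$, because the indicators sum to one over $t$.

Take $t=\varphi_l(0)$. If single shifts of two different variables both changed $\varphi_l$, then (A.1) would give $\chi=-1$ at their combination. So single shifts of at most one variable change $\varphi_l$. By (A.1) for all $t$, the map $\varphi_l$ depends on at most that one coordinate throughout $\mathbb B$.

Since $\varphi$ is injective, each of the $d$ coordinates is used by some $\varphi_l$. There are only $d$ such maps, so each coordinate is used by exactly one, and that map is injective in it. ∎

### A.2 Proof of Lemma 4.3

The inclusion follows from (2.1). For the dimension bound, let $k=\min\{m,K_j\}$ and choose distinct values $v^1,\dots,v^k$ of $u_j$. Assign each hidden parent of $X_j$ to one of its other children, and call these at most $h$ children *readers*. At least $m$ labeled versions of every mechanism are shifted. Choose $k$ shifted versions for $X_j$ and $k$ for each reader.

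Let $e^t$ give each reader its $t$th chosen version and every other variable label $0$. Form the $k\times k$ matrix whose $(t',t)$ entry is $p^{e^t[j\to a]}(x)$, where $a$ is the $t'$th chosen version of $X_j$. Its columns are restrictions of vectors in $C_j(x)$.

Now replace the $t'$th chosen version of $X_j$ by $\mathbf 1[u_j=v^{t'}]$. Replace the $t$th chosen version of each reader by the indicator that its assigned hidden variables agree with $v^t$. The matrix becomes diagonal with positive diagonal entries. By (G), the original determinant is nonzero, so $\dim C_j(x)\ge k$. If $K_j<m$, it follows that $C_j(x)=\operatorname{col}A_j(x)$ has dimension $K_j$.

Suppose that $K_j<m$. If $i\notin\mathrm{PA}_j\cup\{j\}$, then $A_j(x)=A_j(\tilde x)$. Otherwise, append the first column of $A_j(\tilde x)$ to $A_j(x)$ and keep $K_j+1$ shifted rows. The entries of this square matrix are algebraically independent unless $i=j$ and $X_j$ is binary. In that exceptional case, adding the first column to the last turns the last into the all-ones vector. In both cases the determinant is a nonzero polynomial in algebraically independent numbers. Hence $C_j(\tilde x)\ne C_j(x)$. ∎

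### A.3 Proof of Proposition 5.1

The hypotheses are symmetric in the two structures. Call an argument $f_l$ *changed* if $f_l\ne\theta_l$. We repeatedly *pin* a hidden variable, by multiplying the argument of one of its children by the indicator of a state. Pinning $t$ hidden variables changes at most $t$ arguments.

For $i\ne j$, write $u_i=(y,z,b)$ and $u_j=(\tilde y,z,b)$. Here $b=u_{\{i,j\}}$, the block $z$ collects the $u_S$ with $S\supsetneq\{i,j\}$, and $y,\tilde y$ collect the parents that are not shared. An absent block has a single state. Put $\langle\alpha,\beta\rangle=\sum_b\pi_{\{i,j\}}(b)\alpha(b)\beta(b)$. Then
$$\Omega(f)=\sum_{y,z,\tilde y}\Phi(y,z,\tilde y)\,\big\langle f_i(y,z,\cdot),f_j(\tilde y,z,\cdot)\big\rangle,\tag{A.2}$$
where $\Phi$ depends only on the other arguments. When none of them is changed, $\Phi=\Phi_0>0$. Every hidden variable in $y$, $z$ or $\tilde y$ has a child outside $\{i,j\}$ and can be pinned there.

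Call $i,j$ *confounded* if they share a hidden parent. Call linear operators $L$ on $V_i$ and $R$ on $V_j$ a *transfer pair* if, for all arguments,
$$\Omega(Lf_i,f_j,f_{\rm rest})=\Omega(f_i,Rf_j,f_{\rm rest}).\tag{A.3}$$

**Lemma A.1.** For confounded $i,j$, the following are equivalent.

- (a) $(L,R)$ is a transfer pair.
- (b) Equation (A.3) holds for all $f_i,f_j$ whenever at most $s-2$ of the other arguments are changed.
- (c) There are matrices $L_z$, with adjoints $L_z^*$ for $\langle\cdot,\cdot\rangle$, such that $(Lf)(y,z,\cdot)=L_zf(y,z,\cdot)$ and $(Rg)(\tilde y,z,\cdot)=L_z^*g(\tilde y,z,\cdot)$.

*Proof.* By (A.2), (c) implies (a), and (a) implies (b). Assume (b).

Since $i,j$ are confounded, $y$ contains at most $h-1\le s-2$ variables. Pin $y=c$, and let $f_i$ vanish where $y=c$. The right side of (A.3) is zero. If $f_j$ is the point mass at $(\tilde y,z,b)$, the left side is a positive multiple of $(Lf_i)(c,z,b)$. So $Lf_i$ also vanishes where $y=c$. As $c$ was arbitrary, $L$ is block diagonal in $y$.

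Since $s-2\ge1$, we can instead pin one variable of $z$, say $u_S=c'$. Let $f_i$ be supported on a single block $y=c$ and vanish where $u_S=c'$. Then $Lf_i$ is supported on the same block, and the same argument shows that it vanishes where $u_S=c'$. Thus $L$ is block diagonal in $(y,z)$, with blocks $L_{y,z}$. By symmetry, $R$ has blocks $R_{\tilde y,z}$.

Finally, take $\Phi=\Phi_0$ and let $f_i,f_j$ be supported on single blocks with the same $z$. This gives $\langle L_{y,z}\alpha,\beta\rangle=\langle\alpha,R_{\tilde y,z}\beta\rangle$ for all $y,\tilde y,\alpha,\beta$. So the blocks depend only on $z$ and are adjoint. ∎

Let $\mathcal A_{ij}$ be the algebra of operators $L$ of the form in (c). For an unconfounded pair it consists of the scalars.

**Step 1: The same pairs are confounded.** Suppose that some $S\in\mathcal H$ contains $i$ and $j$, but that $i,j$ are unconfounded in $\mathcal H'$. Let $g$ be the indicator of one state of $U_S$. Then
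$$\Omega(\theta_ig,\theta_j,f_{\rm rest})=\Omega(\theta_i,\theta_jg,f_{\rm rest}).$$
If at most $h$ arguments in $f_{\rm rest}$ are changed, each side has at most $s$ changed arguments, and the identity passes to $\Omega'$.

Write $\Gamma_i(\theta_ig)=\theta'_i\alpha$ and $\Gamma_j(\theta_jg)=\theta'_j\beta$, and let $\mu(u')=\pi'(u')\prod_l\theta'_l(u'_l)>0$. In $\Omega'$, all hidden parents of $i$ can be pinned outside $\{i,j\}$. Hence
$$\sum_{u'}\mu(u')\big(\alpha(u'_i)-\beta(u'_j)\big)\mathbf 1[u'_i=v]=0\quad\text{for every }v.$$
It follows that $\sum\mu(\alpha-\beta)\alpha=0$. Likewise $\sum\mu(\alpha-\beta)\beta=0$, and so $\sum\mu(\alpha-\beta)^2=0$.

Thus $\alpha(u'_i)=\beta(u'_j)$ for all $u'$. These functions depend on disjoint sets of variables, so both are constant. Then $\theta_ig$ is a multiple of $\theta_i$, which is false. By symmetry, the confounded pairs coincide.

**Step 2: The hidden variables agree.** Condition (b) of Lemma A.1 involves at most $s$ changed arguments. So, for confounded pairs, conjugation by $(\Gamma_i,\Gamma_j)$ is a bijection between the transfer pairs of $\Omega$ and those of $\Omega'$. Together with Step 1, this gives $\Gamma_i\mathcal A_{ij}\Gamma_i^{-1}=\mathcal A'_{ij}$ for all $i\neq j$.

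On $V_i=\bigotimes_{S\ni i}\mathbb R^{k_S}$, the algebra $\mathcal A_{ij}$ is a tensor product. Its factor at $S$ consists of all matrices if $S=\{i,j\}$, of the diagonal matrices if $S\supsetneq\{i,j\}$, and of the scalars if $j\notin S$. Such products can be intersected factor by factor. Put $k_S=1$ for $S\notin\mathcal H$. For $i\in T$ and $|T|\ge2$, we get
$$\dim\bigcap_{j\in T\setminus\{i\}}\mathcal A_{ij}=k_T^{\gamma}\prod_{S\supsetneq T}k_S,$$
where $\gamma=2$ if $|T|=2$ and $\gamma=1$ otherwise. The left side is the same in both structures. Downward induction on $|T|$ gives $k_T=k'_T$ for all $T$, and hence $\mathcal H=\mathcal H'$.

**Step 3: The forms differ by a reweighting.** Put $\tilde\Omega(f)=\Omega'(\Gamma_1f_1,\dots,\Gamma_df_d)$. By Step 2, every transfer pair of $\Omega$ at a confounded pair also satisfies (A.3) for $\tilde\Omega$, with all other arguments arbitrary.

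For $i,j\in S$, multiplication by $\mathbf 1[u_S=c]$ on $V_i$ and on $V_j$ is such a pair. So $\tilde\Omega$ vanishes on tuples of point masses that disagree about some $u_S$. Therefore, for some real function $\lambda$,
$$\tilde\Omega(f)=\sum_u\lambda(u)\pi(u)\prod_jf_j(u_j).$$

Let $u,u^*$ differ only in $u_{\{i,j\}}$, with values $c,c^*$. On that tensor factor, let $L$ send $\delta_c$ to $\delta_{c^*}$ and annihilate the other point masses. Its adjoint sends $\delta_{c^*}$ to $(\pi(u^*)/\pi(u))\,\delta_c$. Apply (A.3) for $\tilde\Omega$, with $f_j=\delta_{u^*_j}$ and $f_l=\delta_{u_l}$ for all $l\ne j$. The result is $\lambda(u^*)=\lambda(u)$.

So $\lambda$ depends only on the hidden variables with at least three children. From now on, $z$ denotes all of these variables, $z_i$ those that are parents of $i$, and $z_{ij}$ those that are parents of both $i$ and $j$.

**Step 4: The reweighting is positive.** The center of $\mathcal A_{ij}$ consists of the multiplications by functions of $z_{ij}$. As $j$ varies, these centers generate the multiplications by functions of $z_i$. Conjugation by $\Gamma_i$ maps this algebra onto its primed counterpart and preserves minimal idempotents. So it maps the indicator of each value $z_i$ to the indicator of a value $\zeta_i(z_i)$ of $z'_i$.

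These values are consistent. Let $i,j\in S$ with $|S|\ge3$. Multiplication by $\mathbf 1[u'_S=c]$ at $i$ and at $j$ is a transfer pair of $\Omega'$ with central first component. Its pullback is a transfer pair of $\Omega$ with central first component, so by Lemma A.1(c) both components multiply by the same function of $z_{ij}$. This says that $\mathbf 1[\zeta_i(z_i)_S=c]=\mathbf 1[\zeta_j(z_j)_S=c]$. Hence, for each $z$, the values $\zeta_i(z_i)$ are the restrictions $z'_i$ of a single $z'$.

Let $\nu(z)=\Omega(\theta_1\mathbf 1_{z_1},\dots,\theta_d\mathbf 1_{z_d})>0$. Then
$$\lambda(z)\nu(z)=\Omega'(\theta'_1\mathbf 1_{z'_1},\dots,\theta'_d\mathbf 1_{z'_d})>0,$$
so $\lambda>0$.

**Step 5: The reweighting factorizes.** Fix a state $b_{ij}$ of each $U_{\{i,j\}}$ with $\{i,j\}\in\mathcal H$, and let $u=(z,b)$. Let $Q_{ij}\in\mathcal A'_{ij}$ be the conjugate by $\Gamma_i$ of multiplication by the indicator of $b_{ij}$. Write $Q_{ij}(z'_{ij})$ for its blocks.

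The operator $\mathbf 1_{z_i}\prod_j\mathbf 1_{b_{ij}}$ on $V_i$ has rank one, with image spanned by $\delta_{u_i}$. Its conjugate acts as $\bigotimes_jQ_{ij}(z'_{ij})$ on the block $z'_i$ and as zero elsewhere. So each $Q_{ij}(z'_{ij})$ has rank one. Choose a vector $v_{ij}(z'_{ij})$ spanning its image. Then, for some scalar $c_i(z_i)$,
$$\Gamma_i\delta_{u_i}=c_i(z_i)\;\delta_{z'_i}\otimes\bigotimes_jv_{ij}(z'_{ij}).$$
Evaluating $\Omega'$ on these vectors gives
$$\lambda(z)\pi(u)=\prod_{S\in\mathcal H,\,|S|\ge3}\pi'_S(z'_S)\ \prod_ic_i(z_i)\prod_{\{i,j\}\in\mathcal H}\big\langle v_{ij}(z'_{ij}),v_{ji}(z'_{ij})\big\rangle'.$$
By Step 4, no factor vanishes. Since $z'_i=\zeta_i(z_i)$, every factor on the right, and every factor of $\pi(u)$, is a function of a single $z_i$. Taking logarithms of absolute values gives $\log\lambda(z)=\sum_i\psi_i(z_i)$ for some functions $\psi_i$.

**Step 6: The reweighting is trivial.** Apply (5.1) with the single changed argument $f_i=\theta_i\psi_i$. It gives $\sum_z\nu(z)(\lambda(z)-1)\psi_i(z_i)=0$. Summing over $i$,
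$$\sum_z\nu(z)\big(\lambda(z)-1\big)\log\lambda(z)=0.$$
Each term is nonnegative and vanishes only when $\lambda(z)=1$. Hence $\tilde\Omega=\Omega$. ∎

### A.4 Proof of Theorem 5.3

Consider a generic model with binary observed variables, and put $Y=X_{h+1}$. For each $i\le h$, there is an edge $X_i\to Y$ and a hidden variable $U_i$, uniform on $k$ states, with children $X_i$ and $Y$. Any further variables are isolated. Choose the baselines $\theta_i^0(1\mid\cdot)$, $i\le h$, to be nonconstant.

**Lemma A.2.** Let $B_i$ be a set of fewer than $k$ versions of $X_i$, for each $i\le h$. Suppose that every observed pattern with $e_{h+1}=1$ has $e_i\in B_i$ for some $i\le h$. Then another generic model with the same graph and patterns agrees in all observed environments, but has a different value of $p^e(Y=1\mid\mathrm{do}(X_1=\dots=X_h=1))$ whenever $e_{h+1}=1$.

*Proof.* The constant function and the functions $\theta_i^a(1\mid\cdot)$, $a\in B_i$, number at most $k$. They are linearly independent, because the baseline is nonconstant and the other versions are generic. So there is a function $g_i$ with
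$$\mathbb E\,g_i(U_i)=1,\qquad\mathbb E\big[\theta_i^a(1\mid U_i)g_i(U_i)\big]=0\quad(a\in B_i).$$
These equations are linear, so $g_i$ can be chosen with values in the field generated by $F$ and the values of the versions of $X_i$.

Add $\varepsilon\prod_ig_i(u_i)$ to $\theta_{h+1}^1(1\mid1,\dots,1,u)$, and subtract it from the complementary probability. A small rational $\varepsilon\ne0$ preserves positivity. It also preserves genericity, since some parameters are translated by rational functions of the others.

The density $p^e$ can change only if $e_{h+1}=1$ and $x_1=\dots=x_h=1$. There the change is
$$\pm\varepsilon\prod_{i\le h}\mathbb E\big[\theta_i^{e_i}(1\mid U_i)g_i(U_i)\big],$$
which is zero for every observed pattern. The interventional probability changes by $\varepsilon\prod_i\mathbb Eg_i(U_i)=\varepsilon$. ∎

For (a), take $B_i=\{0\}$. A pattern with at most $h$ shifts that shifts $Y$ leaves some $X_i$, $i\le h$, at its baseline. For (c), take $h=1$, $k=K$ and $B_1=\{0,\dots,m\}$. For (d), take $h=1$ and $k=K$, number the version in question $1$, and let $B_1$ contain the one version of $X_1$ that accompanies it.

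For (b), let $U\sim\mathrm{Bernoulli}(1/3)$ have three binary children, with no other edges. Let all baseline probabilities be $1/2$, and let the shifted probabilities be generic in $(0.4,0.6)$. Define a second model by applying the reflection
$$f\mapsto2\,\mathbb Ef(U)-f$$
to every function $f=\theta_j^a(x_j\mid\cdot)$. This is an invertible linear map with rational coefficients that fixes constants. It therefore preserves normalization, the baselines and genericity. The new probabilities lie in $(0.2,0.8)$.

The reflection preserves means and covariances. So the two models agree whenever at least one of the three mechanisms is at its constant baseline. It reverses the sign of the third mixed central moment
$$\mathbb E\big[(U-\mathbb EU)^3\big]\prod_{j=1}^3\big(f_j(1)-f_j(0)\big),$$
which is nonzero when all three versions $f_1,f_2,f_3$ are shifted. Hence the models disagree on every pattern with three shifts. ∎
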